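# Eigenspace Restructuring at Any Depth: Small Filters, Dependent Patches and a Phase Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

Xiao's eigenspace restructuring theorem reads the eigenvalues of an infinite-width convolutional network (CNN) off a minimum spanning tree of its architecture. It assumes bounded depth, polynomially large patches, centered activations, and independent uniform patches. We extend it to downsampling networks of any depth with small or large filters and patches, to uncentered activations including ReLU, and to dependent patches. Our estimates are two-sided, with constants independent of the depth and the dimension. They reveal a phase transition at fixed filter size. Off criticality, the spatial index is multiplied by an explicit factor larger than one. At criticality, it survives up to logarithmic corrections. For chaotic and ReLU networks of growing depth, we also find the exact asymptotic learning curve of kernel regression. Two consequences follow: (1) multiple descent disappears, and (2) shrinking the filters can polynomially increase the sample size needed to learn even a linear function.

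## 1 Introduction

Convolutional networks learn from high-dimensional data far more efficiently than generic methods do, and their infinite-width limits offer a place to measure this advantage exactly. In such a limit, learning is governed by the spectrum of the Gaussian process (NNGP) kernel or the neural tangent kernel (NTK) [7, 8]. Xiao [1] proved that a product of spherical harmonics with bounded degrees $\mathbf r$ has eigenvalue

$$\lambda(\mathbf r)\asymp d^{-\mathscr S(\mathbf r)-\mathscr F(\mathbf r)}. \tag{1}$$

Here $d$ is the input dimension and the frequency index $\mathscr F$ measures the degree. The spatial index $\mathscr S$ is the length of a minimum tree joining the interacting patches to the output.

The hypotheses of (1) leave out the usual way of scaling a CNN, in which the filters stay small and the depth grows like $\log d$. They also leave out ReLU and all dependence among patches, the latter being raised as an open direction in [1]. We treat these three cases together. Our contributions are as follows.

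1. We determine every eigenvalue of bounded degree up to constants that are uniform in the depth, filter sizes and patch sizes (Theorem 1). Filters may overlap. The spanning tree is replaced by a sum over *genealogies*, and (1) is recovered at bounded depth.
2. For non-overlapping filters we evaluate this sum (Theorem 2). With filter size $k$, the spatial index is multiplied by $1+\log_k(1/\xi)$, where $\xi\le 1$ depends on the activation. Every activation allowed in the hidden layers of [1] has $\xi<1$.
3. We show that the same quantities give eigenvalues and learning times for dependent patches (Theorem 3). No decay of correlations is assumed.
4. For chaotic and ReLU networks of growing depth, we find the limiting learning curve for every square-integrable target and every ridge, including interpolation (Theorem 4). No spectral gap is assumed.

Sec. 2 gives an example, and Secs. 3 and 4 fix notation. The theorems are stated in Sec. 5 and interpreted in Sec. 6. Related work and limitations are in Secs. 7 and 8, and the proofs are in the appendices.

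## 2 Motivation and a Toy Example

Take patches of dimension 2 and merge them in pairs, so that $L$ layers cover $d=2^L$ coordinates. Let the target be a single coordinate. Extrapolating (1) predicts the eigenvalue $1/d$ for every activation. The true NNGP eigenvalues are as follows.

| Dual activation $\phi(t)$ | Order of the eigenvalue |
|---|---|
| $(e^t-1)/(e-1)$, centered exponential | $d^{-1-\log_2(e-1)}\approx d^{-1.78}$ |
| $e^{t-1}$, exponential | $d^{-1}(\log d)^{-2}$ |
| ReLU | $d^{-1}(\log d)^{-3}$ |

The reason is that each edge of the tree carries a derivative of $\phi$ in addition to the factor $1/2$. At bounded depth these derivatives only change a constant, but here there are $\log_2 d$ of them.

Tracking constants in the proof of (1) does not give these answers. That proof expands the kernel where all patch correlations vanish and bounds the remainder by sup norms of derivatives. With small patches the correlations are not small, and infinitely many Taylor coefficients contribute to each eigenvalue. The sup norms are too large by a power of $d$ for centered activations, and are infinite for ReLU from the second derivative on.

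We instead bound an eigenvalue by the weight of a branching process that must avoid random obstacles on the input patches. We then show that the obstacles affect the product of derivatives over all layers by only a bounded factor.

## 3 Linearized Models

Let $\mathcal K$ be a kernel, $\mu$ the input distribution, and $T$ the integral operator of $\mathcal K$ on $L^2(\mu)$. Write $\|\cdot\|$ for the norm of $L^2(\mu)$ and $P_I$ for the spectral projection of $T$ onto an interval $I$.

With infinite data, gradient flow on a target $f$ leaves the residual $e^{-tT}f$ at time $t$. With $n$ samples $(X,\mathbf y)$ and ridge $\gamma\ge0$, the regressor is

$$\hat f=\mathcal K(\cdot,X)\,(\mathcal K(X,X)+\gamma I)^{-1}\mathbf y .$$

## 4 Kernel Computations on DAGs

Let $\mathcal G$ be a directed acyclic graph (DAG) whose output node $o$ is an ancestor of all other nodes. A non-input node $u$ has $k_u$ children. Each input node $v\in\mathcal N_0$ carries a patch $x_v$ on the unit sphere of $\mathbb R^{p_v}$, where $p_v\ge2$. Put $d=\sum_v p_v$ and $p=\min_v p_v$, and let $\sigma$ be the uniform measure on the product of these spheres.

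An activation enters through its normalized dual $\phi(t)=\sum_j a_jt^j$, where $a_j\ge0$ and $\sum_j a_j=1$ [7]. For two inputs $x,x'$, set $t_v=\langle x_v,x_v'\rangle$. A bar denotes the average over the children of a node. The kernels are defined by $K_v=\Theta_v=t_v$ at the inputs and

$$K_u=\phi(\bar K_u),\qquad \Theta_u=K_u+\phi'(\bar K_u)\,\bar\Theta_u . \tag{2}$$

The NNGP kernel is $K=K_o$ and the NTK is $\Theta=\Theta_o$. The letter $\mathcal K$ stands for either. Both are power series in $\mathbf t$ with nonnegative coefficients.

For $\mathbf r\in\mathbb N^{\mathcal N_0}$, let $\mathcal H_{\mathbf r}$ be the span of the products of spherical harmonics of degree $r_v$ in $x_v$, and let $N(\mathbf r)=\dim\mathcal H_{\mathbf r}$. When $\mu=\sigma$, the operator $T$ acts on $\mathcal H_{\mathbf r}$ as a scalar $\lambda_{\mathcal K}(\mathbf r)$. We write $|\mathbf r|=\sum_v r_v$ and $S=\operatorname{supp}\mathbf r$.

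## 5 Main Results

Throughout, $1\le|\mathbf r|\le m$ for a fixed $m$. The constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on $m$, the activations, and the numbers $A,M\ge 1$ below.

### 5.1 Assumptions

Start a walk at $u$ and move repeatedly to a uniformly chosen child. Let $\pi_u(v)$ be the probability that it ends at the input $v$.

**Assumption-$\mathcal G$.** The graph has layers $0,\dots,L$ with $L\ge2$. Each node in layer $l\ge1$ has $k_l$ children, all in layer $l-1$. Moreover:

- (a) each input has at most $A$ ancestors in any one layer;
- (b) $\pi_u(v)\le Ae^{-l/A}$ for every $u$ in layer $l$ and every input $v$.

This holds for a CNN whose strides satisfy $s_l\le k_l\le A's_l$, provided that among any $A'$ consecutive layers one has $s_l\ge2$. Indeed, the ancestors of an input form intervals of lengths $b_l\le b_{l-1}/s_l+A'+1$, which stay bounded. Also $\pi_u(v)\le\prod_{i\le l}\lceil k_i/s_i\rceil/k_i$, and each factor with $s_i\ge2$ is at most $2/3$.

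Call $\phi$ *positive* if $a_j>0$ for all $j\ge1$, and *smooth* if all its derivatives are finite at $1$. Put $\chi=\phi'(1)$.

**Assumption-$\phi$.** All non-input nodes use the same $\phi$, of one of the following types. Each type has an exponent $\beta$.

| Type | Condition | $\beta$ |
|---|---|---|
| chaotic | positive, $1<\chi<\infty$ | 0 |
| ordered | positive, smooth, $\chi<1$ | 0 |
| smooth critical | positive, smooth, $\chi=1$ | 1 |
| ReLU ($\chi=1$) | $\phi(t)=\frac1\pi\big(\sqrt{1-t^2}+(\pi-\arccos t)\,t\big)$, and $k_1k_2\le A$ | 2 |

A positive, centered ($a_0=0$) activation with $\chi<\infty$ is chaotic. To include the irregular graphs of [1], we allow an alternative to these two assumptions.

**Assumption-B.** The graph is any DAG whose longest path has length $L\le A$. The activations may vary from node to node within a fixed finite list of positive smooth ones. In this case $\beta=0$.

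The last assumption concerns the data. In statistical physics it is called a finite-energy condition.

**Assumption-$\mu$.** The distribution $\mu$ has a positive density $\rho$ with respect to $\sigma$, and $\rho(x)\le M\rho(x')$ whenever $x$ and $x'$ differ in one patch.

Every Markov random field with bounded degree and bounded interactions qualifies, at any fixed temperature. So does an *arbitrary* distribution of images after its patches pass independently through a noise channel with density in $[M^{-1/2},M^{1/2}]$. For fixed patch size, adding Gaussian noise and renormalizing is such a channel.

### 5.2 Genealogies and the Learning Index

Put $q_u=\bar K_u(\mathbf 0)$. Under Assumptions $\mathcal G$ and $\phi$, this depends only on the layer: $q_1=0$ and $q_{l+1}=\phi(q_l)$. The sequence increases to the smallest fixed point $q_\infty$ of $\phi$ in $[0,1]$. We set $\xi=\phi'(q_\infty)$.

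**Definition 1 (Genealogy).** A genealogy of $\mathbf r$ is a finite ordered rooted tree whose vertices, called particles, sit at nodes of $\mathcal G$ as follows.

- The root sits at $o$.
- The children of a particle at $u$ sit at children of $u$, with repetitions allowed.
- The leaves sit at inputs, exactly $r_v$ of them at $v$.

A particle at $u$ with $j\ge1$ children has weight $\phi^{(j)}(q_u)/(j!\,k_u^j)$, and is a *branching* if $j\ge2$. The weight of a genealogy is the product of these weights. Let $W(\mathbf r)$ be the total weight of all genealogies of $\mathbf r$.

**Definition 2 (Indices).** Set $\mathscr S^*(\mathbf r)=-\log_dW(\mathbf r)$ and $\mathscr F(\mathbf r)=\sum_v r_v\log_dp_v$. Their sum is the learning index, and we put

$$\Lambda_K(\mathbf r)=d^{-\mathscr S^*(\mathbf r)-\mathscr F(\mathbf r)}=W(\mathbf r)\prod_vp_v^{-r_v},\qquad \Lambda_\Theta(\mathbf r)=L^{\beta+1}\Lambda_K(\mathbf r).$$

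### 5.3 Eigenspace Restructuring at Any Depth

**Theorem 1 (Main theorem).** Under Assumptions $\mathcal G$ and $\phi$, or under Assumption B,

$$\lambda_{\mathcal K}(\mathbf r)\asymp\Lambda_{\mathcal K}(\mathbf r)\qquad\text{for }\mathcal K\in\{K,\Theta\}\text{ and }1\le|\mathbf r|\le m .$$

No limit is taken in this statement. For non-overlapping filters, $W$ can be evaluated.

**Theorem 2 (Trees).** Let $\mathcal G$ be a layered tree with $L\ge2$, $k_1=1$ and $k_l\ge2$ for $l\ge2$, and let Assumption $\phi$ hold. Let $b_l$ be the number of ancestors of $S$ in layer $l$. If $\phi$ is not ReLU, then

$$W(\mathbf r)\asymp\prod_{l=2}^L\Big(\frac{\phi'(q_l)}{k_l}\Big)^{b_{l-1}}.$$

For ReLU, let $h$ be the smallest $l\ge1$ with $b_l=1$. Then

$$h^{-2(|S|-1)}\ \lesssim\ L^3\,W(\mathbf r)\prod_{l=2}^Lk_l^{\,b_{l-1}}\ \lesssim\ h^{-2}.$$

### 5.4 Dependent Patches

When $\mu\neq\sigma$, the spaces $\mathcal H_{\mathbf r}$ need not be eigenspaces. Their eigenvalues and multiplicities nevertheless reappear in the spectrum.

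**Theorem 3.** Add Assumption $\mu$ to the hypotheses of Theorem 1.

- (a) Let $\mathcal R$ be a set of multi-indices with a common total degree in $[1,m]$, and suppose $\lambda_-\le\Lambda_{\mathcal K}\le\lambda_+$ on $\mathcal R$. For every $\epsilon\in(0,1)$, the operator $T$ has at least $(1-\epsilon)\sum_{\mathbf r\in\mathcal R}N(\mathbf r)$ eigenvalues in $[\epsilon^2\lambda_-/C,\ C\lambda_+/\epsilon^2]$.
- (b) Let $Y\in\mathcal H_{\mathbf r}$ with $\|Y\|=1$, and write $\Lambda=\Lambda_{\mathcal K}(\mathbf r)$. Then
$$\|P_{[\Lambda/C,\,C\Lambda]}Y\|\gtrsim1,\qquad \|P_{[0,\theta)}Y\|^2\lesssim\theta/\Lambda\quad\text{for all }\theta>0 .$$

Integrating (b) gives $\|e^{-tT}Y\|^2\gtrsim1$ for $t\le1/\Lambda$, and $\|e^{-tT}Y\|^2\lesssim1/(t\Lambda)$ for all $t$. Hence the time needed to learn $Y$ to a small fixed error is of order $1/\Lambda$ for every such $\mu$.

### 5.5 Generalization

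Put $\tau=\mathcal K(\mathbf 1)-\mathcal K(\mathbf 0)$. In the chaotic case, let $B_L=e^{cL}$ for a sufficiently small $c>0$. For ReLU, let $B_L=L^\alpha$ for any fixed $\alpha\in(1,2)$.

**Theorem 4.** Let Assumptions $\mathcal G$, $\phi$ and $\mu$ hold, with $\phi$ chaotic or ReLU. Let the samples be i.i.d. with $x\sim\mu$ and $\mathbb Ey^2\le1$, and put $f=\mathbb E[y\mid x]$. Suppose that $L\to\infty$, $n\to\infty$ and $n\le p^{B_L}$. Then, for any sequence of ridges $\gamma\ge0$,

$$\big\|\hat f-nT(nT+\gamma+\tau)^{-1}f\big\|\to0\quad\text{in probability.}$$

In the chaotic case, $\tau\asymp1$ for $K$ and $\tau\asymp\chi^L$ for $\Theta$. For ReLU, $\tau\asymp L^{-2}$ for $K$ and $\tau\asymp L$ for $\Theta$.

If all filter and patch sizes are at most a fixed power of $p$, then $d\le p^{O(L)}$. In that case every polynomial sample size is covered, however slowly the depth grows. Combining Theorems 3(b) and 4, within this range the sample size needed to learn $Y\in\mathcal H_{\mathbf r}$ to a small fixed error is

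$$n\asymp(\gamma+\tau)/\Lambda_{\mathcal K}(\mathbf r). \tag{3}$$

### 5.6 Remarks

1. **Recovering (1).** The graphs of [1] satisfy Assumption B. Smoothness of the activations is also used there, in the sup-norm bounds of its Lemma 1. In those graphs the depth and the number of parents are bounded, so $\mathbf r$ has boundedly many genealogies. Each has weight of order $\prod 1/k_u$ over its edges, where $u$ is the upper node of the edge. Its image contains a tree joining $S$ to $o$. Conversely, such a tree becomes a genealogy when its last edge to $v$ is repeated $r_v$ times. This costs a constant, because the first hidden layer has bounded degrees in [1]. Thus $W\asymp d^{-\mathscr S}$.

2. **The readout.** The NTK recursion in [1] computes $\Theta-K$, and a final dense layer turns it into $\Theta$. Coefficientwise, $\phi'(\bar K_o)\bar\Theta_o\ge\phi'(\bar K_o)\bar K_o\ge K-a_0$. Hence the nonconstant coefficients of $\Theta-K$ are at least half those of $\Theta$, and Theorem 1 holds for either convention.

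3. **The sum is necessary.** With filter size 3 and stride 2, all single patches have spanning trees of the same length. However, $W(\mathbf e_v)=\pi_o(v)\prod_l\phi'(q_l)$, where $\pi_o(v)$ is $3^{-L}$ at the boundary and of order $2^{-L}$ on average.

## 6 Interpretation of the Main Results

Consider the trees of Theorem 2 with $k_l=k$ for $l\ge2$ and $p_v=p$, so that $d=pk^{L-1}$. Let $E=\sum_{l=1}^{L-1}b_l$. The spatial index of [1] is then given by $d^{-\mathscr S}=k^{-E}$.

**Off criticality, space costs more.** For chaotic and ordered activations, $\xi<1$. Theorem 2 and Lemma 1 below give $W\asymp(\xi/k)^E$, so

$$\lambda_K(\mathbf r)\asymp d^{-(1+\log_k(1/\xi))\,\mathscr S(\mathbf r)-\mathscr F(\mathbf r)},\qquad\lambda_\Theta(\mathbf r)\asymp L\,\lambda_K(\mathbf r).$$

The correction to (1) is a constant when $k$ is a power of $d$, and a power of $d$ when $k$ is fixed.

**At criticality, the spanning tree law survives.** For smooth critical activations and for ReLU, (1) holds up to powers of $L$. For example, fix $k$ and $p$. A linear function has $\lambda_\Theta\asymp1/d$. A product of two coordinates whose patches first meet in layer $h$ has $\lambda_\Theta\asymp d^{-1}k^{-h}h^{-2}$.

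**Smaller filters need not help.** At bounded depth, linear functions have learning index 1 [1]. For fixed $k$ and $p$, by (3), the interpolating regressor needs the following numbers of samples to learn one coordinate.

| | NNGP | NTK |
|---|---|---|
| chaotic | $d^{1+\log_k(1/\xi)}$ | $d^{1+\log_k(\chi/\xi)}/\log d$ |
| ReLU | $d\log d$ | $d\log d$ |

For the centered exponential of Sec. 2, the NTK entry is about $d^{2.44}/\log d$.

**Depth removes multiple descent.** For $\mu=\sigma$, let $f_{\mathbf r}$ be the component of $f$ in $\mathcal H_{\mathbf r}$. Theorem 4 gives, with the sum over all degrees,

$$\|\hat f-f\|^2=\sum_{\mathbf r}\frac{\|f_{\mathbf r}\|^2}{\big(1+n\lambda_{\mathcal K}(\mathbf r)/(\gamma+\tau)\big)^2}+o_P(1).$$

The leading term decreases with $n$ and does not involve the label noise. The peaks found at bounded depth in [5] are absent.

## 7 Additional Related Work

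Geifman et al. [2], Barzilai et al. [4] and Cagnetta et al. [3] study the high-frequency spectrum of convolutional ReLU kernels under uniform patches. Their estimates concern a fixed architecture, with constants that depend on it. Our passage from Taylor coefficients to eigenvalues in (11) appears in [2], as does the relevance of path counts. Exact learning curves at bounded depth are proved in [5] for dot-product and one-layer convolutional kernels, and outlined there for deeper ones. Anisotropic data have been studied for dot-product kernels; see [19] and its references.

Several of our ingredients are borrowed. The branching representation of compositional kernels is due to Daniely et al. [9] and to Liang and Tran-Bach [10]. The ordered, critical and chaotic phases come from signal propagation theory [11]. Their effect on kernels at large depth, including the constant $1/4$ in Appendix C, is studied in [12, 13], and their effect on the spectra of fully connected networks in [10, 14]. Lemma 1 is classical for branching processes [15]. That the high-degree part of a kernel acts as a ridge is known from [16, 6]. The generalization theorem of [1] uses [6], which requires a spectral gap. We use a leave-one-out stability argument in the manner of [17, 18] instead.

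## 8 Discussion and Conclusion

Space and frequency continue to organize the spectrum of a CNN at any depth and under dependence among patches. Once the depth grows, however, the cost of space depends on the phase of the activation.

Some limitations remain. As in [1], the eigenvalue estimates concern bounded total degree and hold up to constants. At unbounded depth we require regular downsampling and do not treat pooling or skip connections. Theorem 3 does not exclude additional eigenvalues created by correlations, and a fixed $M$ permits strong correlations only when the patches are small. Theorem 4 does not cover ordered or smooth critical activations.

## References

[1] L. Xiao. Eigenspace restructuring: a principle of space and frequency in neural networks. COLT 2022. arXiv:2112.05611.

[2] A. Geifman, M. Galun, D. Jacobs, R. Basri. On the spectral bias of convolutional neural tangent and Gaussian process kernels. arXiv:2203.09255.

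[3] F. Cagnetta, A. Favero, M. Wyart. What can be learnt with wide convolutional neural networks? ICML 2023.

[4] D. Barzilai, A. Geifman, M. Galun, R. Basri. A kernel perspective of skip connections in convolutional networks. ICLR 2023.

[5] L. Xiao, H. Hu, T. Misiakiewicz, Y. M. Lu, J. Pennington. Precise learning curves and higher-order scaling limits for dot product kernel regression. arXiv:2205.14846.

[6] S. Mei, T. Misiakiewicz, A. Montanari. Generalization error of random feature and kernel methods: hypercontractivity and kernel matrix concentration. Appl. Comput. Harmon. Anal., 2022.

[7] A. Daniely, R. Frostig, Y. Singer. Toward deeper understanding of neural networks. NeurIPS 2016.

[8] A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel. NeurIPS 2018.

[9] A. Daniely, R. Frostig, V. Gupta, Y. Singer. Random features for compositional kernels. arXiv:1703.07872.

[10] T. Liang, H. Tran-Bach. Mehler's formula, branching process, and compositional kernels of deep neural networks. arXiv:2004.04767.

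[11] B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein, S. Ganguli. Exponential expressivity in deep neural networks through transient chaos. NeurIPS 2016.

[12] S. Hayou, A. Doucet, J. Rousseau. Exact convergence rates of the neural tangent kernel in the large depth limit. arXiv:1905.13654.

[13] L. Xiao, J. Pennington, S. Schoenholz. Disentangling trainability and generalization in deep neural networks. ICML 2020.

[14] S. Di Lillo, D. Marinucci, M. Salvi, S. Vigogna. Spectral complexity of deep neural networks. arXiv:2405.09541.

[15] R. S. Slack. A branching process with mean one and possibly infinite variance. Z. Wahrsch. Verw. Gebiete, 1968.

[16] T. Liang, A. Rakhlin. Just interpolate: kernel "ridgeless" regression can generalize. Ann. Statist., 2020.

[17] O. Bousquet, A. Elisseeff. Stability and generalization. JMLR, 2002.

[18] T. Zhang. Leave-one-out bounds for kernel methods. Neural Computation, 2003.

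[19] L. Rizzi, A. Wortsman, B. Loureiro. Learning between the peaks: sharp asymptotics for kernel ridge regression under power-law anisotropy. arXiv:2608.28564.

## Appendix A. Proof of Theorems 1 and 3

Assumptions $\mathcal G$ and $\phi$ are in force in A.1 and A.2.

### A.1 The Scalar Recursion

**Lemma 1.** We have $a_1\le\phi'(q_l)\le1$ for all $l$. Moreover:

- (a) If $\beta=0$, then $\xi<1$, $q_\infty-q_l\le\xi^{l-1}$, and $\prod_{i=j}^l\phi'(q_i)\asymp\xi^{l-j+1}$ for $j\le l$.
- (b) If $\beta\ge1$, then $l^\beta(1-q_l)$ and $l^{\beta+1}(q_{l+1}-q_l)$ have positive finite limits. Also $\prod_{i=j}^l\phi'(q_i)\asymp(j/l)^{\beta+1}$, and the ratio of the two sides tends to 1 as $j\to\infty$, uniformly in $l\ge j$.
- (c) For $2\le j\le m+1$ we have $\phi^{(j)}(q_l)\asymp1$, except for ReLU, where $\phi^{(j)}(q_l)\asymp l^{2j-3}$ for $l\ge2$.

*Proof.* Strict convexity gives $\xi\le1$, with equality only if $\chi=1$. Part (a) follows from the mean value theorem and the boundedness of $\phi''$ on $[0,q_\infty]$.

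In (b), $\phi(t)-t=(c+o(1))(1-t)^{1+1/\beta}$ as $t\uparrow1$. So the increments of $(1-q_l)^{-1/\beta}$ tend to $c/\beta$, which gives both limits. By convexity,

$$\phi'(q_i)\le\frac{q_{i+2}-q_{i+1}}{q_{i+1}-q_i}\le\phi'(q_{i+1}),$$

and the product estimate follows by telescoping.

In (c), for positive activations, $0<\phi^{(j)}(0)\le\phi^{(j)}(q_l)\le\phi^{(j)}(q_\infty)<\infty$. For ReLU, $\phi''(t)=1/(\pi\sqrt{1-t^2})$, so $\phi^{(j)}(t)\asymp(1-t)^{3/2-j}$ on $[q_2,1)$. ∎

Let $u$ be in layer $l$, and let $u=u_l,\dots,u_0$ be the walk of Sec. 5.1. Unrolling (2) gives

$$\bar\Theta_u(\mathbf 0)=\sum_{j=1}^lq_j\prod_{i=j}^{l-1}\phi'(q_i),\qquad\Theta_u(\mathbf 1)=\sum_{j=0}^l\chi^j, \tag{4}$$

$$\Theta_u(\mathbf t)\le1+\sum_{j=1}^l\mathbb E_{\rm walk}\prod_{i=j}^l\phi'(\bar K_{u_i}(\mathbf t))\qquad\text{for }\mathbf t\in[0,1]^{\mathcal N_0}. \tag{5}$$

The first formula in (4), with $l=L+1$, gives $\Theta(\mathbf 0)$.

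### A.2 Random Obstacles

Put $R_l=\prod_{i\le l}(2k_i)\ge2^l$. By Assumption $\mathcal G$(a), $\pi_u(v)\le\prod_{i\le l}(A/k_i)=(2A)^l/R_l$. Taking a weighted geometric mean with $\mathcal G$(b) gives a constant $\delta\in(0,1)$ such that

$$\pi_u(v)\le AR_l^{-\delta}. \tag{6}$$

Let $S$ be a possibly empty set of at most $m$ inputs, and let $\nu\ge2$. Define a random $\omega\in\{0,1\}^{\mathcal N_0}$ as follows. On $S$, set $\omega_v=1$. Off $S$, the entries are independent with $\mathbb P(\omega_v=0)=1/\nu$.

**Lemma 2.** Let $\chi\ge1$. There are integers $l_0\le C\log\nu$ and, if $\beta\ge1$, $\ell\le C\nu^{1/\beta}\log\nu$, such that every $u$ in a layer $l\ge l_0$ satisfies

$$\mathbb P\big(\bar K_u(\omega)>\theta_l\big)\le\exp(-2R_l^{\delta/4}/A),\qquad\text{where }\ \theta_l=\begin{cases}q_\infty+e^{-cl},&\chi>1,\\ q_{l+\ell},&\chi=1.\end{cases}$$

When $\chi>1$, we may also require $\theta_{l_0}<1$ and $\phi'(\theta_{l_0})\le\xi':=(1+\xi)/2$. The constants do not depend on $\nu$.

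*Proof.* Let $g:[0,1]\to[0,1]$ be increasing and $2^{\delta/4}$-Lipschitz. Define $Z_v=1-\omega_v$ at the inputs and $Z_u=g(\bar Z_u)$ elsewhere. Changing $\omega_v$ changes $\bar Z_u$ by at most $2^{\delta l/4}\pi_u(v)$. By (6), the squares of these bounds sum to at most $D_l^2$, where $D_l=\sqrt A\,R_l^{-\delta/4}$.

Let $\zeta_l$ be the minimum of $\mathbb E\bar Z_u$ over layer $l$. The Efron–Stein inequality gives $\operatorname{Var}\bar Z_u\le D_l^2$. This and McDiarmid's inequality yield

$$\zeta_{l+1}\ge g(\zeta_l)-2D_l,\qquad\mathbb P\big(\bar Z_u<\zeta_l-R_l^{-\delta/8}\big)\le\exp(-2R_l^{\delta/4}/A). \tag{7}$$

*Case $\chi>1$.* Put $w=1-q_\infty$ and $\psi(z)=(1-\phi(1-wz))/w$. This function is increasing and strictly concave, and it fixes 0 and 1. Its slope at 0 may be large, so we replace it by

$$g(z)=z+\epsilon\min(z,1-z).$$

For a small constant $\epsilon>0$, we have $g\le\psi$ and $g$ is $2^{\delta/4}$-Lipschitz. Induction on the layer gives $1-\bar K_u(\omega)\ge w\bar Z_u$.

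Since $g(z)\ge z$, we have $\zeta_l\ge(1-mAR_l^{-\delta})/\nu$. So from a layer of order $\log\nu$ on, $\zeta_l\ge1/(2\nu)$ and $2D_l\le\epsilon/(4\nu)$. From then on, (7) gives $\zeta_{l+1}\ge(1+\epsilon/2)\zeta_l$ as long as $\zeta_l\le1/2$. Hence $\zeta_l$ reaches $1/2$ within $O(\log\nu)$ further layers. After that it stays at least $1/2$, and

$$1-\zeta_{l+1}\le(1-\epsilon)(1-\zeta_l)+2D_l .$$

Therefore $1-\zeta_l+R_l^{-\delta/8}\le e^{-cl}$ for $l\ge C\log\nu$. Since $\bar K_u(\omega)\le q_\infty+(1-\bar Z_u)$, the claim follows from (7). Increasing $C$ gives the additional requirements on $\theta_{l_0}$.

*Case $\chi=1$.* Take $g(z)=1-\phi(1-z)$, which is concave and 1-Lipschitz. Then $\bar Z_u=1-\bar K_u(\omega)$, and $w_l=1-q_l$ satisfies $w_{l+1}=g(w_l)$.

The nonconstant monomials of $\bar K_u$ have total coefficient $w_l$. Those supported in $S$ have total coefficient at most $\sum_{v\in S}\partial_v\bar K_u(\mathbf 1)=\sum_{v\in S}\pi_u(v)$. Each of the others vanishes at $\omega$ with probability at least $1/\nu$. Hence $\zeta_l\ge w_l/(2\nu)$ for $l\ge C$.

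Put $\ell'=\lceil C_1l_0\nu^{1/\beta}\rceil$. By Lemma 1(b), a constant $C_1$ independent of $l_0\ge C$ ensures $\zeta_{l_0}\ge w_{l_0+\ell'}$. For $l\ge l_0$, the gaps $\Delta_l=w_{l+\ell'}-w_{l+\ell'+1}$ are at least $c(l\nu)^{-3}$. We can therefore choose $l_0\le C\log\nu$ so that

$$\sum_{l\ge l_0}\frac{2D_l}{\Delta_{l+1}}\le\frac12,\qquad R_l^{-\delta/8}\le\frac{\Delta_l}2\quad(l\ge l_0).$$

Let $\epsilon_l=\sum_{i=l_0}^{l-1}2D_i/\Delta_{i+1}\le1/2$. Concavity gives

$$g(w_{l+\ell'}-\epsilon_l\Delta_l)\ge w_{l+1+\ell'}-\epsilon_l\Delta_{l+1}.$$

So (7) and induction give $\zeta_l\ge w_{l+\ell'}-\epsilon_l\Delta_l$. Thus $\zeta_l-R_l^{-\delta/8}\ge w_{l+\ell'+1}$, and the claim holds with $\ell=\ell'+1$. ∎

### A.3 The Key Lemma

For a series $F$ with nonnegative coefficients, let $F[\mathbf s]$ be the coefficient of $\mathbf t^{\mathbf s}$. Define

$$F\langle\mathbf s\rangle=\sum_{\mathbf z\ge\mathbf s}F[\mathbf z]\,\omega^{\mathbf z},$$

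where $\omega$ is as in A.2 with $S=\operatorname{supp}\mathbf r$. In particular, $F[\mathbf 0]=F(\mathbf 0)$ and $F\langle\mathbf 0\rangle=F(\omega)$.

**Lemma 3.** Under the hypotheses of Theorem 1, with constants that may also depend on $\nu$,

$$K[\mathbf r]=W(\mathbf r)\gtrsim\mathbb EK\langle\mathbf r\rangle,\qquad\Theta[\mathbf r]\gtrsim L^{\beta+1}W(\mathbf r)\gtrsim\mathbb E\Theta\langle\mathbf r\rangle .$$

*Proof.* **Step 1: recursions.** Let $\mathbf s\ne\mathbf 0$, and let $\sum^*$ run over ordered decompositions $\mathbf s=\mathbf s_1+\dots+\mathbf s_j$ into nonzero parts. Evaluate all derivatives of $\phi$ at $\bar K_u[\mathbf 0]$. Expanding (2) gives

$$K_u[\mathbf s]=\sum_{j\ge1}\frac{\phi^{(j)}}{j!}{\sum}^*\prod_i\bar K_u[\mathbf s_i], \tag{8}$$

$$\Theta_u[\mathbf s]=\sum_{j\ge1}\frac1{j!}{\sum}^*\Big(\big(\phi^{(j)}+\phi^{(j+1)}\bar\Theta_u[\mathbf 0]\big)\prod_i\bar K_u[\mathbf s_i]+\phi^{(j)}\sum_i\bar\Theta_u[\mathbf s_i]\prod_{i'\ne i}\bar K_u[\mathbf s_{i'}]\Big). \tag{9}$$

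These identities use only linearity and the rule $(FG)[\mathbf s]=\sum_{\mathbf s'\le\mathbf s}F[\mathbf s']G[\mathbf s-\mathbf s']$. The bracket $\langle\cdot\rangle$ is also linear, and it obeys this rule with "$\le$". Indeed, if $\mathbf z+\mathbf z'\ge\mathbf s$, then $\mathbf z\ge\mathbf s'$ and $\mathbf z'\ge\mathbf s-\mathbf s'$ for some $\mathbf s'\le\mathbf s$. So (8) and (9) hold for $\langle\cdot\rangle$ with "$\le$", the derivatives now being evaluated at $\bar K_u(\omega)$.

Iterating (8) down to the inputs gives $K[\mathbf r]=W(\mathbf r)$. Iterating (9) gives the same sum with one particle marked. At a marked particle with $j\ge1$ children, $\phi^{(j)}$ is replaced by $\phi^{(j)}+\phi^{(j+1)}\bar\Theta_u[\mathbf 0]$.

Under Assumption B, each genealogy has boundedly many particles. Also $\bar\Theta_u\lesssim1$, and all the derivatives involved are $\asymp1$ on $[0,1]$. The lemma then follows term by term. From now on we work under Assumptions $\mathcal G$ and $\phi$.

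**Step 2: the lower bound for $\Theta$.** In a genealogy of nonzero weight, marking a particle in layer $l$ multiplies the weight by

$$1+\bar\Theta_u(\mathbf 0)\,\phi^{(j+1)}(q_l)/\phi^{(j)}(q_l).$$

If $\beta\ge1$, then (4) and Lemma 1 give $\bar\Theta_u(\mathbf 0)\asymp l$ for $l\ge2$. So in every case the multiplier is $\gtrsim l^\beta$. Every layer contains a particle, and summing over layers gives $\Theta[\mathbf r]\gtrsim L^{\beta+1}W(\mathbf r)$.

**Step 3: thresholds.** In the ordered case, take $\theta_l=1$ for all $l$. Otherwise take $\theta_l$ from Lemma 2 for $l\ge l_0$, and take $\theta_l=1-(1-a_0)^{l_0}/(4\nu)$ for $l<l_0$. Call a node $u$ in layer $l\ge1$ *bad* if $\bar K_u(\omega)>\theta_l$. In the ordered case, no node is bad.

In all cases, $\mathbb P(u\text{ is bad})\le C\exp(-cR_l^{\delta/4})$. For $l\ge l_0$ this is Lemma 2. For $l<l_0$, convexity gives $1-\phi(t)\ge(1-a_0)(1-t)$ on $[0,1]$, and so

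$$1-\bar K_u(\omega)\ge(1-a_0)^{l_0}\sum_v\pi_u(v)(1-\omega_v).$$

If $mAR_l^{-\delta}\le1/2$, the sum has mean at least $1/(2\nu)$, and Hoeffding's inequality with (6) gives the bound. Otherwise $R_l\lesssim1$ and the bound is trivial.

Let $H$ be the highest layer containing a bad ancestor of $S$, with $H=0$ if there is none. For ReLU, replace $H$ by $\max(H,2)$, and recall that $R_2\le4A$. Each layer has at most $mA$ ancestors of $S$. A union bound therefore shows that every fixed moment of $R_H$ is bounded.

Here $l_0$ and $\ell$ are constants, so Lemma 1 gives

$$\prod_l\max\Big(1,\frac{\phi'(\theta_l)}{\phi'(q_l)}\Big)\lesssim1,\qquad\phi^{(j)}(\theta_l)\lesssim\phi^{(j)}(q_l)\quad(1\le j\le m+1,\ l>H). \tag{10}$$

For $\beta=0$, the product is bounded because $\theta_l-q_l$ decays geometrically. For $\beta\ge1$, the part with $l\ge l_0$ telescopes and is at most $a_1^{-\ell}$.

**Step 4: the upper bound for $K$.** Fix $\omega$. Let $u$ be in layer $H$ and let $\mathbf 0\ne\mathbf s\le\mathbf r$. We claim that

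$$K_u\langle\mathbf s\rangle\le\Theta_u\langle\mathbf s\rangle\lesssim R_H^C\,K_u[\mathbf s].$$

If $H=0$, the three brackets are equal. If $u$ is not an ancestor of all of $\operatorname{supp}\mathbf s$, they all vanish. Otherwise $\Theta_u\langle\mathbf s\rangle\le\Theta_u(\mathbf 1)\le(1+\chi)^H$. On the other hand, the genealogy that splits at $u$ into $|\mathbf s|$ unbranched lines shows that $K_u[\mathbf s]\gtrsim a_1^{mH}R_H^{-m}$. The claim follows because $R_H\ge2^H$.

Now iterate (8) for both brackets, from layer $L$ down to layer $H$. Only ancestors of $S$ are expanded, and none of those above layer $H$ is bad. The two expansions have the same index set. Each term has at most $m$ particles per layer, at most $m-1$ branchings, and at most $m$ terminal factors in layer $H$.

Apply the first part of (10) to the particles with one child, the second part to the branchings, and the claim to the terminal factors. This gives

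$$K\langle\mathbf r\rangle\lesssim R_H^C\,W(\mathbf r).$$

Taking expectations proves the bound for $K$.

**Step 5: the upper bound for $\Theta$.** Iterate (9) in the same way. Marking a terminal factor is covered by the claim in Step 4. Marking a particle at $u$ in layer $l>H$ with $j$ children multiplies our bound on the term by at most a constant times

$$1+\bar\Theta_u(\omega)\,\phi^{(j+1)}(q_l)/\phi^{(j)}(q_l).$$

If $\beta\ge1$, then $\bar\Theta_u(\omega)\le l$. By Lemma 1(c), the multiplier is $\lesssim l^\beta$ when $j=1$, and $\lesssim l^{\beta+1}$ at the at most $m-1$ branchings. The multipliers of each term thus sum to $O(L^{\beta+1})$, as required.

If $\beta=0$, we obtain

$$\Theta\langle\mathbf r\rangle\lesssim R_H^C\,W(\mathbf r)\sum_u\big(1+\bar\Theta_u(\omega)\big),$$

where the sum runs over the at most $mAL$ ancestors of $S$. By Cauchy–Schwarz, it suffices to show $\mathbb E\,\Theta_u(\omega)^2\lesssim1$ for every node $u$.

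In the ordered case this follows from (4). In the chaotic case, fix a path in (5). Let $H'$ be the larger of $l_0$ and the highest layer in which this path has a bad node. Then

$$\prod_{i=j}^l\phi'(\bar K_{u_i}(\omega))\le(\chi/\xi')^{H'}(\xi')^{l-j+1}.$$

By Lemma 2, $(\chi/\xi')^{H'}$ has a bounded second moment. Minkowski's inequality in (5) finishes the proof. ∎

### A.4 Spherical Harmonics and Dual Functions

We use standard consequences of the Funk–Hecke and addition formulas. On the unit sphere of $\mathbb R^{p}$, the kernel $t^z$ acts on the $N(p,r)$ harmonics of degree $r$ as a scalar $e_p(z,r)\in[0,1/N(p,r)]$. This scalar vanishes for $z<r$, and

$$e_p(r,r)=\frac{r!}{p(p+2)\cdots(p+2r-2)}.$$

For $r\le m$ and $p\ge2$, both $N(p,r)$ and $1/e_p(r,r)$ are $\asymp p^r$. Keeping only the term $\mathbf z=\mathbf r$ and using Lemma 3, we get

$$\lambda_{\mathcal K}(\mathbf r)=\sum_{\mathbf z}\mathcal K[\mathbf z]\prod_ve_{p_v}(z_v,r_v)\gtrsim\Lambda_{\mathcal K}(\mathbf r). \tag{11}$$

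**Lemma 4.** Under Assumption $\mu$, there is $c_0=c_0(M)>0$ such that, for independent $x,x'\sim\mu$ and any set $V$ of inputs,

$$\mathbb E\prod_{v\in V}|t_v|\le p^{-c_0|V|}.$$

*Proof.* Given $x'$ and the other patches of $x$, the density of $x_v$ lies in $[1/M,M]$. Under the uniform law, $\mathbb E|t_v|\le p^{-1/2}$. So the conditional mean of $|t_v|$ is at most

$$\min\big(Mp^{-1/2},\ 1-(1-p^{-1/2})/M\big)\le p^{-c_0}.$$

Here we use the first bound when $p\ge M^4$ and the second otherwise. Now remove the factors one at a time. ∎

*Proof of Theorem 1.* We argue under Assumption $\mu$, since the same estimate is needed for Theorem 3. Let $Y\in\mathcal H_{\mathbf r}$ have unit norm in $L^2(\sigma)$. Let $\rho_S$ be the conditional density of the patches in $S$ given the others. It lies in $[M^{-m},M^m]$.

Define the dual function $Y^*=Y/\rho_S$. Then $\|Y\|^2$ and $\|Y^*\|^2$ lie in $[M^{-m},M^m]$. If $\sigma_S$ is the uniform measure on the patches in $S$, then

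$$\langle Y^*,g\rangle_{L^2(\mu)}=\mathbb E_\mu\int Yg\,d\sigma_S. \tag{12}$$

Fix $\nu\ge2$ with $1-1/\nu\ge2^{-c_0}$. Apply (12) in both variables, and then Lemmas 4 and 3:

$$\begin{aligned}\langle Y^*,TY^*\rangle&=\sum_{\mathbf z}\mathcal K[\mathbf z]\prod_{v\in S}e_{p_v}(z_v,r_v)\ \mathbb E\prod_{v\notin S}t_v^{z_v}\\&\le\frac1{N(\mathbf r)}\sum_{\mathbf z\ge\mathbf r}\mathcal K[\mathbf z]\Big(1-\frac1\nu\Big)^{|\operatorname{supp}\mathbf z\setminus S|}=\frac{\mathbb E\,\mathcal K\langle\mathbf r\rangle}{N(\mathbf r)}\lesssim\Lambda_{\mathcal K}(\mathbf r).\end{aligned} \tag{13}$$

For $\mu=\sigma$, the left side is $\lambda_{\mathcal K}(\mathbf r)$. Together with (11), this proves the theorem. ∎

*Proof of Theorem 3.* By Mercer's expansion under $\sigma$, the kernel $\mathcal K(x,x')-\lambda_{\mathcal K}(\mathbf r)Y(x)Y(x')$ is positive semidefinite. Hence $\lambda_{\mathcal K}(\mathbf r)\langle g,Y\rangle^2\le\langle g,Tg\rangle$ in $L^2(\mu)$. Take $g=P_{[0,\theta)}Y$ and use (11) to get the first bound below. The second follows from (13):

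$$\|P_{[0,\theta)}Y\|^2\lesssim\theta/\Lambda_{\mathcal K}(\mathbf r),\qquad\|P_{(\theta,\infty)}Y^*\|^2\lesssim\Lambda_{\mathcal K}(\mathbf r)/\theta. \tag{14}$$

Let $Y_1,\dots,Y_N$ be a union of $\sigma$-orthonormal bases of the spaces $\mathcal H_{\mathbf r}$, $\mathbf r\in\mathcal R$. Two distinct multi-indices of the same total degree differ somewhere on the support of each. So (12) gives $\langle Y_i^*,Y_j\rangle=\delta_{ij}$.

Let $U,U_*:\mathbb R^N\to L^2(\mu)$ have columns $Y_i$ and $Y_i^*$. Then $U_*^\top U=I$, and both have squared Hilbert–Schmidt norm at most $M^mN$. Let $P_-$, $P$ and $P_+$ be the spectral projections below, onto and above the interval in (a). By (14),

$$\|P_-U\|_{HS}^2+\|P_+U_*\|_{HS}^2\lesssim\epsilon^2N/C .$$

For large $C$, the matrix

$$I-U_*^\top PU=U_*^\top P_-U+(P_+U_*)^\top U$$

therefore has nuclear norm at most $\epsilon N$. It equals the identity on the kernel of $PU$, so this kernel has dimension at most $\epsilon N$. Thus $\operatorname{rank}P\ge(1-\epsilon)N$, which is (a).

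Applying the same estimate to a single $Y$, with $\epsilon=1/2$, gives $\langle Y^*,PY\rangle\ge1/2$. Hence $\|PY\|\gtrsim1$. With (14), and after rescaling $Y$ by a factor $\asymp1$, this proves (b). ∎

## Appendix B. Proof of Theorem 2

A genealogy has $b_l'\ge b_l$ particles in layer $l$. Call $e=\sum_{l=1}^{L-1}(b_l'-b_l)$ its excess.

**Counting genealogies.** Suppose there is a branching in layer $l\ge2$. Let $l^*$ be the largest index in $[2,l]$ with $b_{l^*-1}>b_{l^*}$, or $l^*=1$ if there is none. For $l^*\le i<l$, we have

$$b_i=b_l\le b_l'<b_{l-1}'\le b_i'.$$

Hence $l-l^*\le e$, and all branchings lie in a given set of at most $m(1+e)$ layers. In a tree, the position of a particle is determined by its layer and any leaf below it. So the layers of the branchings determine a genealogy up to $O(1)$ choices. It follows that there are $O((1+e)^m)$ genealogies of excess $e$.

**Activations other than ReLU.** At a branching, Lemma 1 gives $\phi^{(j)}(q_l)\asymp\phi'(q_l)^j$. So the weight of a genealogy is of order $\prod_{l\ge2}(\phi'(q_l)/k_l)^{b'_{l-1}}$. Since $\phi'(q_l)/k_l\le1/2$, this is at most $2^{-e}$ times the product in the theorem. Summing over $e$ gives the upper bound. A genealogy of excess zero gives the lower bound.

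**ReLU.** Put $\Pi_l=\prod_{i\le l}\phi'(q_i)\asymp(l+1)^{-3}$. In the following products, $l$ is the layer of a branching and $j$ is its number of children. The product of $\phi'$ over all non-leaf particles equals $\Pi_L\prod_{\rm branchings}\Pi_{l-1}^{j-1}$. A branching with $l\ge2$ contributes the further factor $\phi^{(j)}(q_l)/\phi'(q_l)\asymp l^{2j-3}$. One in layer 1 contributes either zero or a factor $\asymp1$. Every nonzero weight is therefore of order

$$L^{-3}\prod_{\rm branchings}l^{-j}\ \prod_{i=2}^Lk_i^{-b'_{i-1}} .$$

If $|S|\ge2$, some branching lies in a layer $l\ge h$. If $|S|=1$, then $h=1$. In both cases the product over branchings is at most $h^{-2}$, and summing over $e$ gives the upper bound.

For the lower bound, follow the ancestors of $S$ down to layer 2, and split there into $|\mathbf r|$ unbranched lines in total. The excess costs at most a factor $k_2^m\lesssim1$. The branchings above layer 2 lie in layers at most $h$ and have $\sum j\le2(|S|-1)$. ∎

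## Appendix C. Proof of Theorem 4

Take $\nu=\lceil CB_L\rceil$, with $C$ so large that $\varepsilon:=p^{-c_0\nu/2}\le p^{-3B_L}$. Then $L^2n^2\varepsilon\to0$.

Write $\mathcal K=\mathcal K_1+\mathcal K_2$, where $\mathcal K_1$ collects the monomials involving at most $\nu$ patches, including the constant. Both parts are positive semidefinite kernels. Put $\eta=\mathcal K_1(\mathbf 1)-\mathcal K(\mathbf 0)$, so that $\mathcal K_2(x,x)=\tau-\eta$.

### C.1 The Trace Escapes to Many Patches

**Lemma 5.** The quantity $\tau$ has the orders stated in Theorem 4, and $\eta=o(\tau)$.

*Proof.* Use Lemma 2 with $S=\emptyset$ and this $\nu$. Since $(1-1/\nu)^\nu\ge1/4$,

$$\eta\le4\big(\mathbb E\mathcal K(\omega)-\mathcal K(\mathbf 0)\big).$$

*Chaotic case.* If the constant in $B_L$ is small, then $l_0\le L/2$ for large $L$. For $K$, we have $\tau=1-q_{L+1}\asymp1$ and

$$\mathbb EK(\omega)-K(\mathbf 0)\le\phi(\theta_L)-\phi(q_L)+o(1)\to0.$$

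For $\Theta$, (4) gives $\tau\asymp\chi^L$. Consider a fixed path in (5). Except with probability $L\exp(-c2^{cL})$, it has no bad node in the layers $i\ge L/2$, and then each product is at most $\chi^{L/2}$. On the exceptional event each product is at most $\chi^L$. Thus $\mathbb E\Theta(\omega)\lesssim L\chi^{L/2}=o(\tau)$.

*ReLU.* Here $l_0=O(\log L)$ and $\ell=o(L)$. A fixed path has a bad node in a layer $i\ge\sqrt L$ with probability smaller than any power of $1/L$. For $K$, we have $\tau=1-q_{L+1}\asymp L^{-2}$, and Lemma 1(b) gives

$$\mathbb EK(\omega)-K(\mathbf 0)\le q_{L+\ell+1}-q_{L+1}+o(L^{-2})=o(L^{-2}).$$

For $\Theta$, (4) and Lemma 1(b) give $\Theta(\mathbf 1)=L+1$ and $\Theta(\mathbf 0)=(1/4+o(1))L$. So $\tau\asymp L$. By (5),

$$\mathbb E\Theta(\omega)\le o(L)+(1+o(1))\sum_{\sqrt L\le j\le L}\Big(\frac{j+\ell}{L+\ell}\Big)^3=\Big(\frac14+o(1)\Big)L .$$

Hence $\eta=o(L)$. ∎

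Divide the kernel and the ridge by $\tau$. This changes neither function in Theorem 4. From now on,

$$\tau=1,\qquad\eta\to0,\qquad\mathcal K(\mathbf 1)\lesssim L^2,\qquad\kappa:=\gamma+1-\eta\ge1/2 .$$

### C.2 The Many-Patch Part Acts as a Ridge

By Lemma 4, each monomial of $\mathcal K_2$ has norm at most $\varepsilon$ in $L^2(\mu\otimes\mu)$. The coefficients sum to at most 1, so the same bound holds for $\mathcal K_2$.

Let $G=\mathcal K_1(X,X)+\kappa I$, and let $\Delta$ be the off-diagonal part of $\mathcal K_2(X,X)$. Then $\mathcal K(X,X)+\gamma I=G+\Delta$ and $\|\Delta\|_F=O_P(n\varepsilon)$. With probability tending to one, $\mathbf a=(G+\Delta)^{-1}\mathbf y$ exists and satisfies $|\mathbf a|\le4|\mathbf y|=O_P(\sqrt n)$.

Put $\hat g=\mathcal K_1(\cdot,X)G^{-1}\mathbf y$. Then

$$\hat f-\hat g=\mathcal K_2(\cdot,X)\mathbf a-\mathcal K_1(\cdot,X)G^{-1}\Delta\mathbf a .$$

By Cauchy–Schwarz, the two terms have norms $O_P(n\varepsilon)$ and $O_P(L^2n^2\varepsilon)$. Hence $\|\hat f-\hat g\|\to0$ in probability.

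### C.3 The Few-Patch Part Is Stable

Let $\|\cdot\|_{\mathcal K_1}$ be the reproducing kernel norm of $\mathcal K_1$, and let $T_1$ be its integral operator. The function $\hat g$ minimizes

$$\hat J(g)=\frac1n\sum_i(y_i-g(x_i))^2+\frac\kappa n\|g\|_{\mathcal K_1}^2 .$$

The population objective $J=\mathbb E\hat J$ is minimized by $g_*=nT_1(nT_1+\kappa)^{-1}f$. It satisfies $J(g)-J(g_*)\ge\|g-g_*\|^2$ and $J(g_*)\le J(0)\le1$.

Since $\mathcal K_1(x,x)-\mathcal K_1(x,x')\le2\eta$, we have $|g(x)-g(x')|\le2\sqrt\eta\,\|g\|_{\mathcal K_1}$. Compare $g(x)$ with the average of $g(x_2),\dots,g(x_n)$ and use Cauchy–Schwarz. For all $x$, this gives $g(x)^2\le\epsilon_nQ(g)$, where

$$Q(g)=\sum_{i\ge2}g(x_i)^2+\kappa\|g\|_{\mathcal K_1}^2,\qquad\epsilon_n=\frac1{n-1}+\frac{4\eta}\kappa\to0 .$$

So the reproducing kernel $\Gamma$ of the quadratic form $Q$ satisfies $|\Gamma|\le\epsilon_n$ everywhere.

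Let $g^-$ be the fit with ridge $\kappa$ and without the first sample, and put $z=y_1-g^-(x_1)$. Up to a constant, $n\hat J(g)=Q(g-g^-)+(y_1-g(x_1))^2$. Therefore

$$\hat g=g^-+\frac{z\,\Gamma(\cdot,x_1)}{1+\Gamma(x_1,x_1)} .$$

It follows that $\|\hat g-g^-\|_\infty\le\epsilon_n|z|$ and $|z|\le(1+\epsilon_n)|y_1-\hat g(x_1)|$.

For a fresh sample $(x_0,y_0)$, the residual $y_0-g^-(x_0)$ has the same law as $z$. Thus

$$\mathbb E(y_0-\hat g(x_0))^2\le(1+\epsilon_n)^2\,\mathbb Ez^2\le(1+\epsilon_n)^4\,\mathbb E(y_1-\hat g(x_1))^2 .$$

By exchangeability and the optimality of $\hat g$,

$$\mathbb EJ(\hat g)\le(1+\epsilon_n)^4\,\mathbb E\hat J(\hat g)\le(1+\epsilon_n)^4J(g_*).$$

Hence $\mathbb E\|\hat g-g_*\|^2\le(1+\epsilon_n)^4-1\to0$.

Finally, $\|T-T_1\|_{\rm op}\le\varepsilon$. By the resolvent identity, replacing $T_1$ by $T$ changes $g_*$ by at most $n\varepsilon/\kappa$. Replacing $\kappa$ by $\kappa+\eta=\gamma+1$ changes it by at most $\eta/\kappa$. Both tend to zero. Together with C.2, this proves Theorem 4. ∎
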